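\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tZ}{\tilde{\mathbf{Z}}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\sf T}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\large\bf Semiparametric Joint Modeling of a Longitudinal Surrogate and a Terminal Event without Proportional Hazards}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kidney disease trials often judge a treatment by the slope of a marker whose measurement stops at death or kidney failure. Wang, Zhou, Parast and Greene gave a root-$n$ asymptotically normal estimator of the effect on this slope. They leave the dependence between the marker and the terminal event unspecified, but require the event time to follow a Cox model. We show that the Cox model is unnecessary. The conditional hazard may depend arbitrarily on time, treatment and discrete covariates, and need only be H\"older smooth of order $s>d/2$ in the remaining $d$ covariates. A closed form estimator based on pairs of subjects is then root-$n$ asymptotically normal. It needs no model or smoothness for the censoring law, no density for the covariates, and no knowledge of $s$. The threshold $d/2$ cannot be lowered: for every $s>0$ the minimax rate is $n^{-\min(1/2,\,s/d)+o(1)}$, and the same estimator attains it. The lower bound holds in a randomized trial in which the dependence between marker and event is known.

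\medskip
\noindent{\it Keywords}: clinical trial; informative termination; joint modeling; longitudinal outcome; minimax rate; nonproportional hazards
\end{abstract}

\section{Introduction}

Clinical endpoints in chronic kidney disease accrue slowly, and the slope of the glomerular filtration rate (GFR) is widely used in their place (Inker et al., 2023). The patients whose GFR falls fastest tend to be the first to reach kidney failure or die, after which they contribute no measurements. If treatment changes the time of this terminal event, the patients remaining in the two arms are no longer comparable.

Shared parameter models correct for this selection through a parametric likelihood (Vonesh et al., 2006, 2019). Wang et al.\ (2024) removed the parametric link between the marker and the event, and their Theorem 1 states that the resulting estimator is root-$n$ asymptotically normal. They retained a Cox model for the event time, which decides who is compared with whom. An error in that model, such as a delayed treatment effect or an omitted interaction, can therefore bias the estimated slope.

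Related methods rest on similar assumptions or have other targets. Artificial censoring (Lin et al., 1996; Lin \& Ying, 2003), its pairwise version (Peng \& Fine, 2006) and the comparison sets of Zeng \& Cai (2010) all use a semiparametric regression model for the terminating event. In econometrics, Ahn \& Powell (1993) difference pairs of observations with nearly equal, nonparametrically estimated selection probabilities; see Pan \& Zhang (2024) and Kim \& Lee (2025) for recent work on that model. There, selection is a fully observed binary variable, so censoring does not arise. Baklicharov et al.\ (2025) compare pairs of patients at the last visit before either has an event. They need no survival model, but their contrast can be nonzero under no effect on the marker when a latent random slope is related to survival.

In this paper we remove the Cox model from the theorem of Wang et al.\ (2024) and determine how much regularity must replace it. Theorem 1 gives root-$n$ asymptotic normality of a new estimator when the hazard has more than $d/2$ derivatives in the $d$ continuous covariates. If all covariates are discrete, the continuous survival curves of the strata may be entirely unrelated. Theorem 2 shows that the threshold is sharp and that the estimator attains the optimal exponent below it as well.

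\section{Joint Modeling with an Unspecified Hazard for the Terminal Event}

\subsection{Notation and Model}

Write $Y(t)$ for the marker, $N(t)$ for the process counting visits in $[0,\tau]$, $D$ for the terminal event time and $C\in[0,\tau]$ for the censoring time. Put $T=D\wedge C$ and $\Delta=I(D\le C)$. The baseline covariates are $\bZ=(\bZ_*,X)$, where $\bZ_*$ takes finitely many values and includes the treatment indicator $A$, and $X$ has an arbitrary distribution on $[0,1]^d$, $d\ge1$. Purely discrete covariates correspond to $X\equiv0$. We observe $n$ independent copies of
$$O=\{\bZ,\ T,\ \Delta,\ dN(t),\ Y(t)dN(t):0\le t<T\}.$$

Let $\Lambda(u|\bz)$ be the conditional cumulative hazard of $D$, assumed continuous in $u$. We represent the event time by a standard exponential variable $\xi$, independent of $(\bZ,C)$:
\begin{equation}\label{event}
D>u\quad\Longleftrightarrow\quad \xi>\Lambda(u|\bZ),\qquad 0\le u\le\tau .
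\end{equation}
This expresses independent censoring given $\bZ$ and imposes no form on $\Lambda$. For the visits and the marker we assume
\begin{align}
E\{dN(t)\mid \bZ,C,\xi\}&=d\mu(t),\label{visit}\\
E[\{Y(t)-\bbeta\trans\tZ(t)\}dN(t)\mid \bZ,C,\xi]&=m(t,\xi)\,d\mu(t),\label{marker}
\end{align}
where $\mu$ and $m$ are unknown and $\tZ(t)$ is a known function of $(t,\bZ)$. The measure $\mu$ may have atoms, as it does with scheduled visits. The leading case is $\tZ(t)=(A,At,\bZ_{-1}\trans)\trans$, where $\bZ_{-1}$ collects the covariates other than $A$, and the coefficient $\beta_1$ of $At$ is the effect on the slope. Separate acute and chronic slopes, or a fixed spline basis, are other choices of $\tZ(t)$.

\head{Remark 1.} Wang et al.\ (2024) assume that $\Lambda(u|\bz)=\Lambda_0(u)\exp(\boldsymbol\eta\trans\bz)$ and that
$$Y(t)=\alpha_0(t,v)+\bbeta\trans\tZ(t)+e(t),$$
where the latent variable $v$ is related to $D$ through $\log\xi$. Their derivation treats $(v,\xi)$ as independent of $(\bZ,C)$, and the visits and the centered error $e$ as independent of all else. Then (\ref{event})--(\ref{marker}) hold with $m(t,\xi)=E\{\alpha_0(t,v)\mid\xi\}$.

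\head{Remark 2.} To see why the event model matters, let $\bZ=A$ and $\alpha_0(t,v)=t\xi$. Then
$$E\{Y(t)|A=1,D>u_1\}-E\{Y(t)|A=0,D>u_0\}=\beta_0+\beta_1t+t\{\Lambda(u_1|1)-\Lambda(u_0|0)\}.$$
Choosing $u_0$ and $u_1$ to equate cumulative hazards fitted from an incorrect model does not, in general, remove the last term.

\subsection{Estimation}

Suppose first that $\Lambda$ is known. Put $S_i=\Lambda(T_i|\bZ_i)$, $L_{ij}(t)=\Lambda(t|\bZ_i)\vee\Lambda(t|\bZ_j)$ and
$$\omega_{ij}(t)=\phi\{S_i\wedge S_j-L_{ij}(t)\},\qquad \phi(x)=\frac{(x\vee0)^2}{1+(x\vee0)^2}.$$
The weight is positive when the two subjects' remaining follow-up periods overlap on the cumulative hazard scale. In particular it vanishes unless $T_i\wedge T_j>t$. Write $\tZ_{ij}=\tZ_i-\tZ_j$ and $dR_i=(Y_i-\bbeta\trans\tZ_i)dN_i$, and for any weight $g$ let
$$Q_{ij}[g]=\int_0^\tau g(t)\,\tZ_{ij}(t)\{dR_i(t)-dR_j(t)\}.$$
Our starting point is the identity
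\begin{equation}\label{zero}
E\{Q_{12}[\omega_{12}]\mid \bZ_1,C_1,\bZ_2,C_2\}=0 .
\end{equation}
Indeed, $S_1\wedge S_2=\xi_1\wedge\xi_2\wedge\Lambda(C_1|\bZ_1)\wedge\Lambda(C_2|\bZ_2)$ is symmetric in the exchangeable pair $(\xi_1,\xi_2)$, while $m(t,\xi_1)-m(t,\xi_2)$ is antisymmetric.

We estimate $\Lambda$ by a kernel ridge version of Aalen's (1989) least squares estimator, using the fixed kernel
\begin{equation}\label{kernel}
\kappa(\bz,\bz')=I(\bz_*=\bz_*')\sum_{l=0}^\infty\frac{\exp(-4^l|x-x'|^2)}{(l+1)(l+2)} .
\end{equation}
Given a training sample, let $\mathbf K_u$ be the matrix of the $\kappa(\bZ_i,\bZ_j)$ and $\mathbf k_u(\bz)$ the vector of the $\kappa(\bZ_j,\bz)$, both over subjects with $T\ge u$. For a penalty $\rho$, let $a_j(u,\bz)$ be the entries of $(\mathbf K_u+\rho\mathbf I)^{-1}\mathbf k_u(\bz)$, with $a_j=0$ if $T_j<u$. With $N_j^D(u)=\Delta_jI(T_j\le u)$, define
\begin{equation}\label{aalen}
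\Lambda^\rho(u|\bz)=\sum_j\int_0^u a_j(w,\bz)\,dN_j^D(w).
\end{equation}

Divide the subjects into three folds of size $r=\lfloor n/3\rfloor$. Let $\widehat\Lambda$ be (\ref{aalen}) computed from the first fold with $\rho=r^{1/2}$, and let $\widetilde\Lambda$ be (\ref{aalen}) computed from the second with $\rho=1$. For $i,j$ in the third fold, define $\widehat S_i$, $\widetilde S_i$ and $\widehat L_{ij}$ by substitution, and set
\begin{align}
\widehat\chi_{ij}&=I(\widehat S_i<\widehat S_j)+\tfrac12I(\widehat S_i=\widehat S_j),\nonumber\\
\widehat\zeta_{ij}(t)&=I(T_i\wedge T_j>t)\,\widehat\chi_{ij}\,\phi'\{\widehat S_i\wedge\widehat S_j-\widehat L_{ij}(t)\},\nonumber\\
\widehat\omega_{ij}(t)&=I(T_i\wedge T_j>t)\,\phi\{\widehat S_i\wedge\widehat S_j-\widehat L_{ij}(t)\}
+\widehat\zeta_{ij}(t)(\widetilde S_i-\widehat S_i)+\widehat\zeta_{ji}(t)(\widetilde S_j-\widehat S_j).\label{weight}
\end{align}
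Rotate the roles of the folds cyclically, and let $\sum^*$ denote summation over all pairs $i<j$ in a common fold. The equation $\sum^*Q_{ij}[\widehat\omega_{ij}]=0$ is linear in $\bbeta$, with solution
\begin{equation}\label{est}
\widehat\bbeta=\Big[{\sum}^*\!\int_0^\tau\widehat\omega_{ij}\tZ_{ij}(\tZ_idN_i-\tZ_jdN_j)\trans\Big]^{-1}
{\sum}^*\!\int_0^\tau\widehat\omega_{ij}\tZ_{ij}(Y_idN_i-Y_jdN_j).
\end{equation}
We set $\widehat\bbeta=0$ if the matrix is singular.

\head{Remark 3.} The fit $\widehat\Lambda$ is accurate enough to serve as a point of linearization, while $\widetilde\Lambda$ is noisy but nearly unbiased, and so enters (\ref{weight}) only linearly. Fitting nuisance functions on separate folds with undersmoothing follows Newey \& Robins (2018). That kernel ridge regression with a constant penalty estimates linear functionals with negligible bias was shown, for missing outcomes, by Hirshberg et al.\ (2019). Our functional is nonlinear and has a kink at $S_i=S_j$, where censoring can place positive probability. The proof shows that the kink contributes only at second order.

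\subsection{Asymptotic Properties}

Conditions (C1)--(C3) are given in the Appendix. They ask for a conditional second moment of the marker, H\"older smoothness of order $s$ of the hazard in $x$, and nonsingularity of
$$B=E\int_0^\tau\omega_{12}(t)\,\tZ_{12}(t)^{\otimes2}d\mu(t).$$
Let $M_i^D(u)=N_i^D(u)-\Lambda(u\wedge T_i|\bZ_i)$, let $\zeta_{ij}$ be $\widehat\zeta_{ij}$ with $\Lambda$ in place of $\widehat\Lambda$, and define
\begin{align*}
\mathbf b(u,\bz)&=2E\{Q_{12}[\zeta_{12}]\mid \bZ_1=\bz,\ T_1\ge u\},\\
\boldsymbol\psi(O_1)&=2E\{Q_{12}[\omega_{12}]\mid O_1\}+\int_0^\tau\mathbf b(u,\bZ_1)\,dM_1^D(u),
\end{align*}
with $\mathbf b(u,\bz)=0$ if $P(T\ge u|\bZ=\bz)=0$.

\head{Theorem 1.} {\it Suppose that (\ref{event})--(\ref{marker}) and (C1)--(C3) hold for some $s>d/2$. Then
$$n^{1/2}(\widehat\bbeta-\bbeta)=B^{-1}n^{-1/2}\sum_{i=1}^n\boldsymbol\psi(O_i)+o_p(1),$$
which converges in distribution to $N(0,B^{-1}\Sigma B^{-1})$, where $\Sigma=E\boldsymbol\psi^{\otimes2}$ is finite.}

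\medskip
A Cox model with bounded covariates satisfies (C2) for every $s$, so it is covered in every dimension. Condition (C1) holds when $N(\tau)$ and $Y$ are bounded, and it also allows Gaussian errors and random slopes proportional to $\xi$. We check in the Appendix that, for a strictly increasing $\Lambda_0$, the nonsingularity condition of Wang et al.\ (2024) implies ours.

Confidence intervals can be formed by the grouping method of Ibragimov \& M\"uller (2010). Compute $\widehat\beta_1$ separately in a fixed number $q\ge2$ of disjoint groups of equal size, and let $\bar\beta_1$ and $\widehat\sigma$ be the mean and standard deviation of the results. By Theorem 1 the standardized results converge to independent normal variables with a common variance. If that variance is positive, $q^{1/2}(\bar\beta_1-\beta_1)/\widehat\sigma$ converges to Student's $t_{q-1}$. The linear expansion also gives $\bar\beta_1-\widehat\beta_1=o_p(n^{-1/2})$.

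\section{Joint Modeling with a Rough Hazard for the Terminal Event}

We next ask whether another method could work with less smoothness. Let $\Ps(s,K)$ be the set of laws satisfying (\ref{event})--(\ref{marker}) and (C1)--(C3) with constants $s$ and $K$.

\head{Theorem 2.} {\it Let $s>0$.

(a) Put $\epsilon_n=n^{-1/2}$ if $s>d/2$ and $\epsilon_n=n^{-s/d}(\log n)^4$ otherwise. Then
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\Ps(s,K)}P(|\widehat\bbeta-\bbeta|>M\epsilon_n)=0 .$$

(b) Let $\bZ=(A,X)$, $\tZ(t)=(A,At,X\trans)\trans$ and $\tau=2$, and let $K$ exceed a constant depending only on $d$. For every integer $k\ge1$ there is $c>0$ such that, for all $n$ and all estimators $\check\beta_1$,
$$\sup_{P\in\Ps(s,K)}P\Big\{|\check\beta_1-\beta_1|\ge c\max\big(n^{-1/2},\,n^{-(1+1/k)s/d}\big)\Big\}\ge\frac14 .$$
This remains true on the subclass where $A$ is a fair coin independent of $X$, $X$ has a density bounded by $2^d$, $P(T=\tau|\bZ)\ge e^{-7}$, visits occur at $t=0,1$, and $Y(t)=\beta_1At+t\xi+e(t)$ with independent standard normal errors.}

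\medskip
Since $k$ is arbitrary, the minimax exponent is $\min(1/2,s/d)$. In particular, no estimator is uniformly root-$n$ consistent when $s<d/2$. The marker in part (b) has exactly the form in Remark 1, so the obstruction does not come from weakening that form to (\ref{marker}).

The proof of (b) compares two mixtures with matching moments, a method used for functional estimation by Lepski et al.\ (1999). Related lower bounds are given by Robins et al.\ (2009) for missing data and by Aronow \& Lopatto (2026) for variance estimation under rough designs. Our construction uses many censoring times. The cumulative hazard is then built from many ratios with unrelated denominators, and this allows moments of arbitrarily high order to be matched.

\section{Discussion}

The effect of treatment on a terminated marker can be estimated at the root-$n$ rate without a regression model for the terminal event. Crossing survival curves, waning effects and interactions in the hazard are all permitted, and the smoothness required is minimal apart from the boundary case.

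Several limitations remain. Assumption (\ref{marker}) says that the residual mean of the marker depends on survival only through the rank of the survival time given $\bZ$. It is the identifying assumption inherited from Wang et al.\ (2024), and randomization does not imply it. Our estimator differs from theirs, and we do not claim that it is efficient or that it has smaller variance when the Cox model is correct. For $s\le d/2$ the upper and lower bounds differ by a factor $n^{o(1)}$, so root-$n$ estimation at $s=d/2$ is unresolved. The covariate density in the lower bound vanishes on part of the cube, and we have not determined the rate for densities bounded away from zero. Finally, the results are theoretical, and finite sample performance has not been studied.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item {\sc Aalen, O. O.} (1989). A linear regression model for the analysis of life times. {\em Statistics in Medicine} {\bf 8}, 907--925.
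\item {\sc Ahn, H. \& Powell, J. L.} (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. {\em Journal of Econometrics} {\bf 58}, 3--29.
\item {\sc Aronow, P. M. \& Lopatto, P.} (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item {\sc Aronszajn, N.} (1950). Theory of reproducing kernels. {\em Transactions of the American Mathematical Society} {\bf 68}, 337--404.
\item {\sc Baklicharov, G., Van Lancker, K. \& Vansteelandt, S.} (2025). Robust evaluation of treatment effects in longitudinal studies with truncation by death or other intercurrent events. arXiv:2509.10067.
\item {\sc Hirshberg, D. A., Maleki, A. \& Zubizarreta, J.} (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
\item {\sc Ibragimov, R. \& M\"uller, U. K.} (2010). $t$-statistic based correlation and heterogeneity robust inference. {\em Journal of Business \& Economic Statistics} {\bf 28}, 453--468.
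\item {\sc Inker, L. A., Collier, W., Greene, T. et al.} (2023). A meta-analysis of GFR slope as a surrogate endpoint for kidney failure. {\em Nature Medicine} {\bf 29}, 1867--1876.
\item {\sc Kim, D. \& Lee, Y. J.} (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
\item {\sc Lepski, O., Nemirovski, A. \& Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields} {\bf 113}, 221--253.
\item {\sc Lin, D. Y., Robins, J. M. \& Wei, L. J.} (1996). Comparing two failure time distributions in the presence of dependent censoring. {\em Biometrika} {\bf 83}, 381--393.
\item {\sc Lin, D. Y. \& Ying, Z.} (2003). Semiparametric regression analysis of longitudinal data with informative drop-outs. {\em Biostatistics} {\bf 4}, 385--398.
\item {\sc Mourtada, J. \& Rosasco, L.} (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
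\item {\sc Newey, W. K. \& Robins, J. M.} (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item {\sc Pan, Z. \& Zhang, Y.} (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
\item {\sc Peng, L. \& Fine, J. P.} (2006). Rank estimation of accelerated lifetime models with dependent censoring. {\em Journal of the American Statistical Association} {\bf 101}, 1085--1093.
\item {\sc Robins, J., Tchetgen Tchetgen, E., Li, L. \& van der Vaart, A.} (2009). Semiparametric minimax rates. {\em Electronic Journal of Statistics} {\bf 3}, 1305--1321.
\item {\sc Stein, E. M.} (1970). {\em Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item {\sc van der Vaart, A. W.} (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\item {\sc Vonesh, E. F., Greene, T. \& Schluchter, M. D.} (2006). Shared parameter models for the joint analysis of longitudinal data and event times. {\em Statistics in Medicine} {\bf 25}, 143--163.
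\item {\sc Vonesh, E., Tighiouart, H., Ying, J. et al.} (2019). Mixed-effects models for slope-based endpoints in clinical trials of chronic kidney disease. {\em Statistics in Medicine} {\bf 38}, 4218--4239.
\item {\sc Wang, X., Zhou, J., Parast, L. \& Greene, T.} (2024). Semiparametric joint modeling to estimate the treatment effect on a longitudinal surrogate with application to chronic kidney disease trials. arXiv:2412.14124.
\item {\sc Wendland, H.} (2005). {\em Scattered Data Approximation}. Cambridge University Press.
\item {\sc Zeng, D. \& Cai, J.} (2010). A semiparametric additive rate model for recurrent events with an informative terminal event. {\em Biometrika} {\bf 97}, 699--712.
\end{list}}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The regularity conditions involve constants $s>0$ and $K<\infty$.
\begin{enumerate}
\item[(C1)] $|\tZ(t)|\le K$, and $V=\int_0^\tau\{1+|Y(t)-\bbeta\trans\tZ(t)|\}dN(t)$ satisfies $E(V^2|\bZ,C,\xi)\le Ke^{\xi/2}$.
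\item[(C2)] $\Lambda(u|\bz)=\int_0^u\lambda(w|\bz)d\nu(w)$ for an unknown atomless probability measure $\nu$ on $[0,\tau]$ and a measurable $\lambda\ge0$. For all $w$ and $\bz_*$, the function $x\mapsto\lambda(w|\bz_*,x)$ on $[0,1]^d$ has H\"older norm of order $s$ at most $K$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $K$, and those of the highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $K$.
\item[(C3)] The smallest eigenvalue of $B$ is at least $1/K$.
\end{enumerate}
If $X\equiv0$, any finite continuous cumulative hazards satisfy (C2) for some $K$, with $\nu$ proportional to their sum. A Cox model satisfies it with $\nu$ proportional to $d\Lambda_0$, after rescaling the covariates.

To compare (C3) with the condition of Wang et al.\ (2024), assume a Cox model with $\Lambda_0$ strictly increasing. Their matrix integrates the outer square of $\tZ_1(t)-\bar\bz(t,\bZ_1)$ over subjects under observation, $T_1>t$. Here $\bar\bz(t,\bZ_1)$ is the mean of $\tZ_2(t)$ over the comparison set $\{S_2>\Lambda(t|\bZ_1)>\Lambda(t|\bZ_2)\}$ of their estimating function, and empty sets contribute zero. Every such pair has $\omega_{12}(t)>0$. So $\mathbf a\trans B\mathbf a=0$ forces $\mathbf a\trans\tZ_1(t)=\mathbf a\trans\bar\bz(t,\bZ_1)$ almost everywhere in their integral, and their matrix is singular whenever $B$ is.

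Below, $\lesssim$ hides constants depending only on $s$, $d$, $K$, the number of strata and the dimension of $\bbeta$. Let $\Hs$ be the reproducing kernel Hilbert space of $\kappa$, with norm $\|\cdot\|$. Since $\kappa$ is continuous and $\kappa(\bz,\bz)=1$, the space is separable and $\|g\|_\infty\le\|g\|$. Put
$$\Omega(\epsilon)=\sup_u\inf_{g\in\Hs}\{\|\lambda(u|\cdot)-g\|_\infty+\epsilon\|g\|\}\le K .$$

\head{Lemma 1.} {\it If $s>d/2$, then $\sup_u\|\lambda(u|\cdot)\|\lesssim1$, so that $\Omega(\epsilon)\lesssim\epsilon$. If $s\le d/2$, then $\Omega(\epsilon)\lesssim\epsilon^{2s/d}\log^2(2/\epsilon)$ for $0<\epsilon\le1$. Moreover, $\Hs$ is dense in $L^2$ of every finite measure on the covariate space.}

\head{Proof.} The space is an orthogonal sum over strata, so consider one stratum. By Whitney's extension theorem (Stein, 1970, Chapter VI) and a smooth cutoff, $f=\lambda(u|\cdot)$ extends to a function on $\mathbb R^d$ supported in a fixed ball, with H\"older norm $\lesssim1$. Take a real Schwartz function $\varphi$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. Let $f_l$ be the convolution of $f$ with $2^{ld}\varphi(2^l\cdot)$.

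The function $\varphi$ integrates to one and its other moments vanish. The Taylor remainder of $f(x-y)$ about $x$ is $\lesssim|y|^s$, and it is zero unless $x$ or $x-y$ lies in the ball. Hence $f_l-f$ is $\lesssim2^{-ls}$ both uniformly and in $L^2(\mathbb R^d)$. Thus $g_0=f_0$ and $g_l=f_l-f_{l-1}$ have $L^2$ norm $\lesssim2^{-ls}$, and the Fourier transform of $g_l$ vanishes for $|w|>2^l$.

In the space of the kernel $\exp(-4^l|x-x'|^2)$ on $\mathbb R^d$, the squared norm of $g$ is $c_d2^{ld}\int|\widehat g(w)|^2\exp(|w|^2/4^{l+1})dw$ (Wendland, 2005, Theorem 10.12). Neither restricting the domain nor adding a positive semidefinite kernel increases the norm (Aronszajn, 1950). Accounting for the coefficient in (\ref{kernel}), we obtain
$$\|g_l\|\lesssim(l+2)2^{l(d/2-s)}.$$
If $s>d/2$, the series $f=\sum_lg_l$ converges in $\Hs$. Otherwise $\|f_L\|\lesssim(L+2)^22^{L(d/2-s)}$, and we take the least $L\ge0$ with $2^{Ld/2}\ge1/\epsilon$. The first case, applied to polynomials, shows that $\Hs$ contains all functions that are polynomial in each stratum. This gives density. \done

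\medskip
In the next two lemmas the training subjects are $1,\dots,r$, and subject $0$ is an independent copy.

\head{Lemma 2.} {\it Let $1\le\rho\le r$ and $\delta=\sup_{u\le C_0}|\Lambda^\rho(u|\bZ_0)-\Lambda(u|\bZ_0)|$. Then $E\delta^2\lesssim\rho^{-1}+\Omega(\sqrt{\rho/r})^2$. If $s>d/2$, the law is fixed and $\rho/r\to0$, then $E\delta^2=o(\rho^{-1}+\rho/r)$.}

\head{Proof.} Fix $u$. Put $I_j=I(T_j\ge u)$, $\kappa_j=I_j\kappa(\cdot,\bZ_j)$ and $G=\rho\,\mathrm{Id}+\sum_{j=1}^r\kappa_j\otimes\kappa_j$, so that $a_j(u,\bz)=\ip{\kappa(\cdot,\bz)}{G^{-1}\kappa_j}$. The matrix with entries $\ip{\kappa_i}{G^{-1}\kappa_j}$, $1\le i,j\le r$, has eigenvalues in $[0,1]$. For real $y_j$ and $g\in\Hs$,
\begin{equation}\label{basic}
\Big\langle\sum_jy_j\kappa_j,G^{-1}\sum_jy_j\kappa_j\Big\rangle\le\sum_jI_jy_j^2,\qquad
\sum_j\ip{\kappa_j}{G^{-1}g}^2\le\ip g{G^{-1}g}\le\frac{\|g\|^2}\rho .
\end{equation}

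The operator $\Gamma=E\kappa_1\otimes\kappa_1$ has trace at most one. Let $\sigma_l$ be its positive eigenvalues, $e_l$ orthonormal eigenvectors and $\Hs_u$ their closed span, which contains each $\kappa_j$ almost surely. We claim that
\begin{equation}\label{vanish}
\rho E\ip g{G^{-1}g}\to0\quad\text{for each }g\in\Hs_u\text{ as }\rho/r\to0 .
\end{equation}
Write $\widehat\Gamma=r^{-1}\sum_j\kappa_j\otimes\kappa_j$ and $\sigma_le_l=\widehat\Gamma e_l+(\Gamma-\widehat\Gamma)e_l$. Since $\widehat\Gamma G^{-1}\widehat\Gamma\le\widehat\Gamma/r$,
$$\sigma_l^2\rho E\ip{e_l}{G^{-1}e_l}\le2\rho/r+2E\|(\Gamma-\widehat\Gamma)e_l\|^2\le2(\rho+1)/r .$$
This proves (\ref{vanish}) for $e_l$. It extends to $\Hs_u$ because the square root of its left side is a seminorm bounded by $\|g\|$. By (\ref{basic}),
\begin{equation}\label{var}
E\,I_0\sum_ja_j(u,\bZ_0)^2\le E\ip{\kappa_0}{G^{-1}\kappa_0}=\sum_l\sigma_lE\ip{e_l}{G^{-1}e_l}\le\rho^{-1},
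\end{equation}
and by (\ref{vanish}) and dominated convergence the left side is $o(\rho^{-1})$ when $\rho/r\to0$.

For the bias we use the exchangeability argument of Mourtada \& Rosasco (2022). Let $\mathcal R_uf(\bz)=\sum_ja_j(u,\bz)f(\bZ_j)-f(\bz)$ and $G_+=G+\kappa_0\otimes\kappa_0$. The Sherman--Morrison formula gives $G^{-1}\kappa_0=(1+\ip{\kappa_0}{G^{-1}\kappa_0})G_+^{-1}\kappa_0$, and the scalar factor is at most $2$. For $g\in\Hs$ we have $I_0\mathcal R_ug(\bZ_0)=-\rho\ip{\kappa_0}{G^{-1}g}$, which is almost surely unchanged if $g$ is projected on $\Hs_u$. Exchangeability of subjects $0,\dots,r$, together with (\ref{basic}) for $G_+\ge G$, gives
\begin{equation}\label{smooth}
E\,I_0\{\mathcal R_ug(\bZ_0)\}^2\le\frac{4\rho^2}{r+1}E\sum_{j=0}^r\ip{\kappa_j}{G_+^{-1}g}^2\le\frac{4\rho}r\,\rho E\ip g{G^{-1}g}\le\frac{4\rho}r\|g\|^2 .
\end{equation}
For bounded $h$,
$$I_0|\mathcal R_uh(\bZ_0)|\le2\Big|\sum_{j=0}^r\ip{\kappa_0}{G_+^{-1}\kappa_j}h(\bZ_j)\Big|+3\|h\|_\infty .$$
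The sum has second moment at most $\|h\|_\infty^2$, by exchangeability and the eigenvalue bound for $G_+$. Writing $\lambda_u=\lambda(u|\cdot)=g+h$ and optimizing over $g$, we get
\begin{equation}\label{bias}
E\,I_0\{\mathcal R_u\lambda_u(\bZ_0)\}^2\lesssim\Omega(\sqrt{\rho/r})^2 .
\end{equation}
If $s>d/2$ and $\rho/r\to0$, the left side is $o(\rho/r)$ by Lemma 1, (\ref{vanish}) and (\ref{smooth}).

Finally,
\begin{equation}\label{decomp}
\Lambda^\rho(u|\bz)-\Lambda(u|\bz)=\sum_j\int_0^ua_j(w,\bz)dM_j^D(w)+\int_0^u\mathcal R_w\lambda_w(\bz)d\nu(w).
\end{equation}
Use the filtration generated by the $N_j^D$, with all $(\bZ_j,C_j)$ known at time zero. The $a_j$ are bounded and predictable, and the $M_j^D$ are orthogonal martingales with variation $I_j\lambda(u|\bZ_j)d\nu(u)$. Doob's inequality given $(\bZ_0,C_0)$ and the Cauchy--Schwarz inequality yield
$$E\delta^2\lesssim\int E\Big[I(C_0\ge u)\Big\{\sum_ja_j(u,\bZ_0)^2+\{\mathcal R_u\lambda_u(\bZ_0)\}^2\Big\}\Big]d\nu(u).$$
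Since $P(C\ge u|\bZ)\le e^KP(T\ge u|\bZ)$, we may replace the indicator by $I_0$. Both claims now follow from (\ref{var}), (\ref{bias}) and dominated convergence in $u$. \done

\head{Lemma 3.} {\it Let $\rho=1$, let $\gamma$ be a bounded function of $(\bZ,C,T,\Delta)$, and put $b(u,\bz)=E(\gamma|\bZ=\bz,T\ge u)$. Define $\Psi(\gamma)=E_0[\gamma_0\{\Lambda^\rho(T_0|\bZ_0)-\Lambda(T_0|\bZ_0)\}]$, where $E_0$ integrates over subject $0$ only. Then
$$E\Psi(\gamma)^2\lesssim\{r^{-1}+\Omega(r^{-1/2})^2\}E\gamma^2 .$$
If $s>d/2$ and the law and $\gamma$ are fixed, then $\Psi(\gamma)=r^{-1}\sum_j\int b(u,\bZ_j)dM_j^D(u)+o_p(r^{-1/2})$.}

\head{Proof.} At time $u$ write $b_j=b(u,\bZ_j)$, $v=E(\gamma_0\kappa_0)=E(b_0\kappa_0)$ and $c_j=r\ip v{G^{-1}\kappa_j}$. The $c_j$ are predictable. By (\ref{decomp}) and Fubini's theorem,
$$\Psi(\gamma)=r^{-1}\sum_j\int c_j\,dM_j^D+\int E_0\{\gamma_0I_0\mathcal R_u\lambda_u(\bZ_0)\}d\nu(u).$$
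By (\ref{bias}) and the sentence after it, the last term has second moment $\lesssim\Omega(r^{-1/2})^2E\gamma^2$, and this moment is $o(r^{-1})$ if $s>d/2$. Let $\Xi=\sum_j(b_j\kappa_j-v)$, so that $E\|\Xi\|^2\le rE(I_1b_1^2)$. Since $rv=\sum_jb_j\kappa_j-\Xi$, (\ref{basic}) gives
\begin{equation}\label{cj}
r^{-1}E\sum_jc_j^2\le r^{-1}E\Big(2\sum_jI_jb_j^2+2\|\Xi\|^2\Big)\le4E(I_1b_1^2).
\end{equation}
As $E(I_1b_1^2)\le E\gamma^2$, the martingale isometry proves the first claim.

For the second, by the isometry and dominated convergence it suffices to show that $r^{-1}E\sum_j(c_j-I_jb_j)^2\to0$ for each $u$. The $c_j$ are linear in $b(u,\cdot)$, and (\ref{cj}) holds for every square integrable function in its place. By density we may therefore assume that $b(u,\cdot)=g\in\Hs$. Then $rv=(G-\mathrm{Id})g-\Xi$, so $c_j-I_jb_j=-\ip{\kappa_j}{G^{-1}(g+\Xi)}$ and
$$\sum_j(c_j-I_jb_j)^2\le2\|g\|^2+2\ip\Xi{G^{-1}\Xi}.$$
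If $\Pi$ is the projection on the span of $e_1,\dots,e_J$, then
$$\ip\Xi{G^{-1}\Xi}\le2\|\Xi\|^2\sum_{l\le J}\ip{e_l}{G^{-1}e_l}+2\|\Xi-\Pi\Xi\|^2 .$$
The summands of $\Xi$ are independent, centered and bounded, so $E\|\Xi\|^4=O(r^2)$. Each $\ip{e_l}{G^{-1}e_l}$ lies in $[0,1]$ and has mean tending to zero by (\ref{vanish}). Hence the first term has mean $o(r)$ for fixed $J$. The second has mean at most $2r\|g\|^2\sum_{l>J}\sigma_l$. Let $r\to\infty$ and then $J\to\infty$. \done

\medskip
From now on subjects $1$ and $2$ belong to the third fold. Let $\Fs$ be generated by the first two folds and $(\bZ_1,C_1,\bZ_2,C_2)$, and let $\Gs$ be generated by $\Fs$ and $(T_1,\Delta_1,T_2,\Delta_2)$. The next lemma controls the kink.

\head{Lemma 4.} {\it We have $E(V_i^2|\Gs)\lesssim1$ for $i=1,2$. If $\delta\ge0$ is $\Fs$-measurable and $g$ is a $\Gs$-measurable weight with $\sup_t|g(t)|\le I(|S_1-S_2|\le\delta)$, then
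$$E\big\{|E(Q_{12}[g]\mid\Gs)|\ \big|\ \Fs\big\}\lesssim\delta .$$}

\head{Proof.} Note that $S_i\le K$. Given $\Gs$, we have $\xi_i=S_i$ if $\Delta_i=1$, and $\xi_i-S_i$ is standard exponential if $\Delta_i=0$. The first claim follows from (C1).

By (C1) and (\ref{marker}), $\int|m(t,x)|d\mu(t)\lesssim e^{x/4}$ for almost every $x$. Put $\bar m(t,x)=e^x\int_x^\infty m(t,y)e^{-y}dy$. Its derivative in $x$ is $\bar m-m$, so
$$\int|\bar m(t,x)-\bar m(t,x')|d\mu(t)\lesssim|x-x'|,\qquad x,x'\in[0,K].$$
We have $E(dR_i|\Gs)=m_id\mu$, where $m_i(t)=\Delta_im(t,S_i)+(1-\Delta_i)\bar m(t,S_i)$. Therefore
$$|E(Q_{12}[g]\mid\Gs)|\lesssim I(|S_1-S_2|\le\delta)\int|m_1-m_2|d\mu .$$
If both subjects are censored, the right side is $\lesssim\delta$. Otherwise it is $\lesssim I(|\xi_1-S_2|\le\delta)+I(|\xi_2-S_1|\le\delta)$. Given $\Fs$, the variable $\xi_1$ is independent of $S_2$ and has density at most one, and likewise for $\xi_2$ and $S_1$. Each indicator thus has conditional mean at most $2\delta$. \done

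\head{Proof of Theorem 1 and Theorem 2(a).} Consider one of the three rotations. Let $\delta_i$ and $\tilde\delta_i$ be the suprema over $u\le C_i$ of the absolute errors of $\widehat\Lambda(u|\bZ_i)$ and $\widetilde\Lambda(u|\bZ_i)$. Put $\delta=\delta_1+\delta_2$, which is $\Fs$-measurable. Lemma 2 gives
\begin{equation}\label{rates}
\begin{gathered}
E\delta^2\lesssim r^{-1/2}+\Omega(r^{-1/4})^2,\qquad E\tilde\delta_1^2\lesssim1,\\
E\delta^2=o(r^{-1/2}),\qquad E\tilde\delta_1^2=o(1)\qquad\text{for a fixed law with }s>d/2 .
\end{gathered}
\end{equation}
Let $\omega_{ij}^\circ$ be (\ref{weight}) with $S_i,S_j$ in place of $\widetilde S_i,\widetilde S_j$. The average of $Q_{ij}[\widehat\omega_{ij}]$ over pairs in the third fold is $U_0+U_1+U_2$, where the three terms are the averages of
$$Q_{ij}[\omega_{ij}],\qquad Q_{ij}[\omega^\circ_{ij}-\omega_{ij}],\qquad
Q_{ij}[\widehat\zeta_{ij}](\widetilde S_i-S_i)+Q_{ij}[\widehat\zeta_{ji}](\widetilde S_j-S_j).$$
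Given the first two folds these are $U$-statistics with symmetric kernels. The variance of each is at most $2/r$ times the second moment of its kernel. We also use that $\phi$ and $\phi'$ are bounded and Lipschitz and vanish on $(-\infty,0]$.

{\it The term $U_0$.} Its kernel has mean zero by (\ref{zero}) and second moment $\lesssim1$. Hence $E|U_0|\lesssim r^{-1/2}$. Hoeffding's projection theorem for square integrable kernels (van der Vaart, 1998, Theorem 12.3) shows that $U_0$ differs by $o_p(r^{-1/2})$ from the third-fold average of the first term of $\boldsymbol\psi$.

{\it The term $U_1$.} We have $|\widehat S_i-S_i|\le\delta_i$, and $|\widehat L_{12}(t)-L_{12}(t)|\le\delta$ for $t<C_1\wedge C_2$. Both $\omega^\circ_{12}$ and $\omega_{12}$ vanish for $t\ge T_1\wedge T_2$. It follows that $\sup_t|\omega^\circ_{12}-\omega_{12}|\lesssim\delta$, so the kernel has second moment $\lesssim E\delta^2$.

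To bound its mean, put $S^\dagger=\widehat\chi_{12}S_1+\widehat\chi_{21}S_2$. Then
$$0\le S^\dagger-S_1\wedge S_2\le\delta I(|S_1-S_2|\le\delta),$$
because $\widehat S_1,\widehat S_2$ are ordered as $S_1,S_2$ when $|S_1-S_2|>\delta$. For $t<T_1\wedge T_2$, with $\widehat x=\widehat S_1\wedge\widehat S_2-\widehat L_{12}(t)$, Taylor's formula gives
\begin{align*}
\omega^\circ_{12}(t)&=\phi(\widehat x)+\phi'(\widehat x)(S^\dagger-\widehat S_1\wedge\widehat S_2)\\
&=\phi\{S_1\wedge S_2-\widehat L_{12}(t)\}+\phi'(\widehat x)(S^\dagger-S_1\wedge S_2)+O(\delta^2).
\end{align*}
For $T_1\wedge T_2\le t<C_1\wedge C_2$ we have $S_1\wedge S_2\le L_{12}(t)$, so $\phi\{S_1\wedge S_2-\widehat L_{12}(t)\}\le\delta^2$. Thus, for all $t$,
$$\big|\omega^\circ_{12}(t)-I(C_1\wedge C_2>t)\,\phi\{S_1\wedge S_2-\widehat L_{12}(t)\}\big|\lesssim\delta^2+\delta I(|S_1-S_2|\le\delta).$$
Given $\Fs$, the weight subtracted on the left is symmetric in $(\xi_1,\xi_2)$, so it contributes mean zero to $Q_{12}$, as in (\ref{zero}). The difference is $\Gs$-measurable. Split it according to whether $|S_1-S_2|\le\delta$ and apply Lemma 4 to get $|E(Q_{12}[\omega^\circ_{12}]\mid\Fs)|\lesssim\delta^2$ when $\delta\le1$. For $\delta>1$ the same bound follows from $E(V_i^2|\Gs)\lesssim1$ alone. Consequently
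\begin{equation}\label{U1}
E|U_1|\lesssim E\delta^2+(E\delta^2/r)^{1/2}.
\end{equation}

{\it The term $U_2$.} Its kernel has second moment $\lesssim E\tilde\delta_1^2$. Its mean given the first two folds is $\Psi(\widehat\gamma)$, computed coordinatewise from the second fold, where
$$\widehat\gamma=2E\{Q_{12}[\widehat\zeta_{12}]\mid\bZ_1,C_1,T_1,\Delta_1,\text{ first fold}\},\qquad|\widehat\gamma|\lesssim1 .$$
The function $\widehat\gamma$ is independent of the second fold, so Lemma 3 applies conditionally on the first. Therefore
\begin{equation}\label{U2}
E|U_2-\Psi(\widehat\gamma)|^2\lesssim E\tilde\delta_1^2/r,\qquad E|\Psi(\widehat\gamma)|^2\lesssim r^{-1}+\Omega(r^{-1/2})^2 .
\end{equation}
Define $\gamma$ in the same way from $\zeta_{12}$. Since $\sup_t|\widehat\zeta_{12}-\zeta_{12}|$ is bounded, and is $\lesssim\delta$ when $|S_1-S_2|>\delta$, Lemma 4 gives
$$E|\widehat\gamma-\gamma|^2\lesssim E|\widehat\gamma-\gamma|\lesssim E\delta .$$
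If $s>d/2$, Lemmas 1 and 3 now give $E|\Psi(\widehat\gamma-\gamma)|^2\lesssim E\delta/r=o(r^{-1})$. Combining this with (\ref{rates}), (\ref{U2}) and the second claim of Lemma 3, we find that $U_2$ differs by $o_p(r^{-1/2})$ from the second-fold average of $\int\mathbf b(u,\bZ_j)dM_j^D(u)$.

{\it The matrix.} Let $\widehat B$ be the bracketed matrix in (\ref{est}) divided by the number of pairs. Decompose it in the same way, with $\tZ_i\trans dN_i$ in place of $dR_i$. By (\ref{visit}) the first term has mean $B$, and its variance is $\lesssim r^{-1}$. The second has expected norm $\lesssim E\delta$. The third obeys (\ref{U2}), whose proof used only $E(V_i^2|\Gs)\lesssim1$ and Lemma 3. Hence
$$E|\widehat B-B|\lesssim r^{-1/2}+E\delta+\Omega(r^{-1/2})\to0$$
uniformly over $\Ps(s,K)$.

{\it Conclusion.} When $\widehat B$ is invertible, $\widehat\bbeta-\bbeta=\widehat B^{-1}U$, where $U$ is the mean of $U_0+U_1+U_2$ over the rotations. By (\ref{rates})--(\ref{U2}) and Lemma 1,
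$$E|U|\lesssim r^{-1/2}+\Omega(r^{-1/4})^2+\Omega(r^{-1/2})\lesssim\epsilon_n .$$
With (C3) and Markov's inequality this proves Theorem 2(a). For a fixed law with $s>d/2$, (\ref{rates}) and (\ref{U1}) give $U_1=o_p(r^{-1/2})$. Each fold serves once as the second and once as the third, so $U=n^{-1}\sum_i\boldsymbol\psi(O_i)+o_p(n^{-1/2})$. Both terms of $\boldsymbol\psi$ are centered and square integrable, the second because $\mathbf b$ is bounded. Theorem 1 follows from the central limit theorem. \done

\head{Proof of Theorem 2(b).} Notation introduced here is local to this proof. Take $A$, $N$ and $Y$ as in the statement. Divide $[0,1]^d$ into $q^d$ cubes of side $1/q$, where $q\ge2$, and call the concentric cubes of half that side the cells. Let $X$ be uniform on the union of the cells.

{\it Step 1: the law within a cell.} Let $\theta>0$ be small and $y\in\mathbb R^k$, and let $\pi$ lie in the open box
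$$\mathcal B=\{\pi\in\mathbb R^{k+1}:e^{-3l/k}<\pi_l<e^{-(3l-1)/k},\ l=1,\dots,k+1\}.$$
For $l\le k$, a subject alive at time $(l-1)/k$ survives to $l/k$ with probability $p_l=e^{-1/k}(1-\theta y_l)$, and otherwise dies at a uniform time in between. The hazard is one on $(1,2]$. The censoring time takes values in $\{0,1/k,\dots,1,2\}$, with
$$P\{C>(l-1)/k\mid\bZ\}=\pi_l/(p_1\cdots p_{l-1}),\qquad l=1,\dots,k+1 .$$
For bounded $y$ and small $\theta$ this is a valid law, since $\pi_{l+1}/\pi_l<e^{-2/k}\le p_l<1$. We have $P\{T>(l-1)/k\mid\bZ\}=\pi_l$ and $P(T=2|\bZ)=\pi_{k+1}/e\ge e^{-7}$.

Put $g_\theta(y)=-\theta^{-1}\log(1-\theta y)$, with $g_0(y)=y$. Write $\beta_1=\theta b$ and
\begin{equation}\label{constraint}
f=b+\sum_{l=1}^kg_\theta(y_l).
\end{equation}
Since $\Lambda(1|\bZ)=1+\theta\sum_lg_\theta(y_l)$, a treated subject with $T>1$ has
$$Y(1)=1+\theta f+\xi'+e(1),\qquad T=1+(\xi'\wedge1),$$
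where $\xi'=\xi-\Lambda(1|\bZ)$ is conditionally standard exponential. Given $T>1$, the law of the follow-up data thus depends on $(b,\pi,y)$ only through $f$. The other possibilities are censoring at zero, death in period $l$, and censoring at $l/k$. They have probabilities $1-\pi_1$, $\pi_l(1-p_l)$ and $\pi_lp_l-\pi_{l+1}$, and given any one of them the law of the follow-up data is free of $(b,\pi,y)$.

Restrict $f$ to $\{0,\dots,k\}$. The law of a treated subject's follow-up data is then a linear combination of signed measures not depending on $(b,\pi,y,f)$, with coefficients $1$, $\pi_l$, $\pi_ly_l$ $(l\le k)$ and $\pi_{k+1}I(f=i)$ $(0\le i\le k)$. Let $\mathbf v(\pi,y,f)\in\mathbb R^J$ list the functions
$$\pi^{\mathbf a}y^{\mathbf c}\quad(a_{k+1}=0),\qquad\pi^{\mathbf a}y^{\mathbf c}I(f=i)\quad(a_{k+1}\ge1,\ 0\le i\le k),$$
over multi-indices with $1\le|\mathbf a|\le k$ and $c_l\le a_l$ for $l\le k$. The joint law of at most $k$ treated subjects in one cell is an affine function of $\mathbf v$, and this affine function does not depend on $b$.

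{\it Step 2: matching moments.} We claim that the constant $1$ and the coordinates of $\mathbf v$ are linearly independent on
$$\mathcal E=\Big\{(\pi,y,f):\pi\in\mathcal B,\ f\in\{0,\dots,k\},\ \sum_ly_l=f\Big\}.$$
Suppose a linear combination vanishes on $\mathcal E$. Since $\mathcal B$ is open, the coefficient of each $\pi^{\mathbf a}$ vanishes separately.

If $a_{k+1}=0$, this coefficient is a polynomial in $y$ of degree at most $k$ that vanishes on $k+1$ parallel hyperplanes, so it is zero. If $a_{k+1}\ge1$, we obtain for each $i$ a polynomial in $y$ that vanishes on $\sum_ly_l=i$. In this case $a_l=0$ for some $l\le k$, because $|\mathbf a|\le k$, so the polynomial does not involve $y_l$. The other coordinates are unrestricted on the hyperplane, and the polynomial is again zero. This proves the claim.

Consequently there are $J+1$ points of $\mathcal E$ whose images under $\mathbf v$ are the vertices of a nondegenerate simplex. Let $\bar{\mathbf v}$ be its barycenter. For $(\theta,b)$ near $(0,0)$, change the coordinate $y_1$ of each point so that (\ref{constraint}) holds, keeping the other coordinates fixed. The new points depend continuously on $(\theta,b)$ and equal the old ones at $(0,0)$. Hence there are $\theta_k,b_k>0$ such that $\bar{\mathbf v}$ lies in the new simplex whenever $0\le\theta\le\theta_k$ and $0\le b\le b_k$. Its barycentric coordinates define a distribution $\Pi_{\theta,b}$ on $(\pi,y,f)$. Under this distribution (\ref{constraint}) holds, $|y|$ is bounded by a constant depending only on $k$, and $E\mathbf v=\bar{\mathbf v}$.

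{\it Step 3: membership in $\Ps(s,K)$.} In the control arm take $y=0$ and a fixed $\pi\in\mathcal B$. In the treated arm draw $(\pi,y,f)$ from $\Pi_{\theta,b}$, independently for each cell. Extend $y$ to $[0,1]^d$ by multiplying its value in each cell by a rescaled copy of a fixed smooth function that equals one on the cell and vanishes near the boundary of the surrounding cube. Set $\theta=c_0q^{-s}$, where $c_0\le\theta_k$. The H\"older norm of $\theta y_l(\cdot)$ is at most $c_0$ times a constant depending on $(k,s,d)$.

At time $(l-1+w)/k$, $0<w\le1$, the hazard is $k(1-p_l)/\{1-(1-p_l)w\}$. This is a smooth function of $\theta y_l$ near zero, uniformly in $w$, and is at most $e$ when $y_l=0$. For $c_0$ small enough, depending on $(k,s,d)$, the laws in Step 1 are therefore valid, the hazard has H\"older norm at most $e+1$, and $|\Lambda(1|\bz)-1|\le1/4$. So (C2) holds with $\nu$ uniform on $[0,2]$ and $K\ge2(e+1)$.

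Condition (C1) holds because $V=2+|e(0)|+|\xi+e(1)|$. On the event $T_1=T_2=2$, which has probability at least $e^{-14}$ given the covariates, $\omega_{12}(t)\ge\phi(1/2)$ for $t=0,1$. Thus
$$B\ge2e^{-14}\phi(1/2)\big[\mathrm{Cov}\{\tZ(0)\}+\mathrm{Cov}\{\tZ(1)\}\big].$$
The coordinates of $X$ are independent of each other and of $A$, with variance at least $1/16$. This gives (C3), and all three conditions hold once $K$ exceeds a constant depending only on $d$.

{\it Step 4: testing.} Consider the two mixtures of $n$-sample laws obtained from $b=0$ and $b=b_k$. The covariates have the same law under both. If no cell contains more than $k$ subjects, then Steps 1 and 2 and independence across cells show that the data have the same conditional law given the covariates. The total variation distance is therefore at most
$$\binom n{k+1}q^{-dk}\le\frac14\qquad\text{for }q=\big\lceil(2n^{k+1})^{1/(dk)}\big\rceil .$$
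The parameter $\beta_1$ equals $0$ throughout one mixture and $\theta b_k$ throughout the other. Any estimator thus errs by at least $\theta b_k/2$ with probability at least $3/8$ under one mixture, and hence under some law in its support. Since $\theta=c_0q^{-s}$ is at least a constant times $n^{-(1+1/k)s/d}$, this gives the second term of the maximum.

For the first term, use the control arm's hazard and censoring law in both arms, and compare $\beta_1=0$ with $\beta_1=n^{-1/2}$. Even if every $\xi_i$ and $Y_i(1)$ is revealed, the Kullback--Leibler divergence between the samples is $1/4$. By Pinsker's inequality the total variation distance is below $1/2$, so any estimator errs by at least $n^{-1/2}/2$ with probability at least $1/4$ under one of the two laws. \done

\end{document}
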